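# What Does Campbell's Coding Cost over a Noisy Channel? Exact Erasure Exponents with Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Campbell's source coding problem when the description must cross a discrete memoryless channel with noiseless feedback and be decoded without error. The exponential moments of the decoding time satisfy a Kraft inequality. For memoryless sources, the optimal cumulant per symbol is asymptotically a Rényi entropy divided by a Rényi capacity when its order is below an explicit threshold, and is infinite otherwise. The same argument determines, at all positive rates, the erasure exponent of error-free feedback codes for every channel whose zero-error capacity vanishes. When undetected errors are allowed, it gives the entire trade-off between rate, erasure exponent and error exponent for binary-input symmetric channels. For channels with positive transition probabilities, it gives this trade-off in a strip along Burnashev's line.

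## I. Introduction

Rényi entropy $H_\alpha(P)=\frac1{1-\alpha}\ln\sum_uP(u)^\alpha$ governs Campbell's cumulants of code lengths [2], Arıkan's guessing moments [3], and Bunte and Lapidoth's tasks partitioning [4]. Kumar et al. [1] traced this coincidence to one cause: in each problem the cost $\psi$ obeys a Kraft-type bound on $\sum_u\psi(u)^{-1}$. Their descriptions reach the decoder intact. We ask what becomes of Campbell's problem when the description crosses a noisy channel with feedback.

Code length is then replaced by the first time $T$ at which the channel outputs determine the source symbol with certainty. Burnashev [6] showed that capacity is attainable with respect to the mean of $T$, provided some output rules out some input. Campbell's criterion depends instead on the tail of $T$. Now $\Pr\{T>n\}$ is the erasure probability of a length-$n$ feedback code that never errs. So the question leads to the feedback version of Forney's errors-and-erasures problem [7].

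The closest earlier work is by Nakiboğlu and Zheng [8]. They derived inner and outer bounds on the trade-off between error and erasure exponents with feedback, and upper and lower bounds on the erasure exponent of error-free codes. These bounds do not meet in general. Lalitha and Javidi [9] studied the related almost-fixed-length codes.

Without erasures, the classical results include Berlekamp's zero-rate exponent [10], the schemes of Zigangirov [11] and D'yachkov [12], the straight-line bound [13], and the sphere-packing bound with feedback [14]. That case is also the subject of the recent preprint [15]. It occurs below only as a boundary case, for which we claim no priority.

### A. Our Contribution

Two functions of the channel $W$ describe all the answers. The first is Gallager's function
$$E_0(\rho)=\max_Q\;-\ln\sum_y\Big(\sum_xQ(x)W(y|x)^{\frac1{1+\rho}}\Big)^{1+\rho}.$$
The second is
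$$\mu(s)=\max_{x,x'}\;-\ln\sum_{y:\,W(y|x)W(y|x')>0}W(y|x)^{1-s}W(y|x')^{s},\qquad 0\le s\le1 .$$
It is finite exactly when the zero-error capacity of $W$ is zero. Put
$$\underline\mu(s)=\min_{s\le\sigma\le1/2}\mu(\sigma),\qquad \theta^*=\underline\mu(0).$$
We prove the following.

- **Campbell's problem over every channel of positive capacity (Theorem 1).** For a memoryless source and $0<\theta<\theta^*$, the least value of $\frac1\theta\ln\mathbb E[e^{\theta T}]$ per symbol tends to $\rho H_{1/(1+\rho)}(P)/E_0(\rho)$, where $E_0(\rho)=\theta$. For positive $\theta\ge\theta^*$ it is infinite.

- **The erasure exponent of error-free feedback codes (Theorem 2).** If the zero-error capacity is zero, the exponent at every rate $R>0$ is
$$\sup_{\rho\ge0}\big[\min\{E_0(\rho),\theta^*\}-\rho R\big].$$

- **The error–erasure trade-off (Theorem 3).** We determine it completely for binary-input symmetric channels, and in a strip along Burnashev's line for channels with positive entries.

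Several ingredients are borrowed. Splitting a tilted posterior among the input letters goes back to [11], [12]. Adapting the Rényi order between sub-blocks of a converse is Augustin's idea; see [14]. Smoothing a maximum by a regularizer is standard in online learning [17]. The main new ingredient is a potential that follows some messages individually, pools the others through their Rényi sum, and minimizes over the choice of the pool.

Section II bounds a general minimization problem from both sides. Section III applies the bounds to zero-error coding, and Section IV to errors and erasures. Section V concludes.

## II. A General Minimization Problem with Feedback

The channel has finite alphabets $\mathcal X,\mathcal Y$ and capacity $C>0$. An encoder chooses each input as a function of the message and the past outputs. Throughout,
$$\alpha=\frac1{1+\rho},\qquad s_0=\frac1{\max\{3,|\mathcal X|\}}.$$
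We use standard consequences of [18, Thm. 5.6.3]: $E_0$ is continuous and strictly increasing, $E_0(0)=0$, and $E_0(\rho)/\rho$ is nonincreasing with limit $C$ at $0$. In particular, $E_0(\rho)\le\rho\ln|\mathcal Y|$.

Let $U\sim P$ take values in a finite set $\mathcal U$. After outputs $y^t$, message $u$ has *weight* $w_u=\Pr\{U=u,Y^t=y^t\}$. If the encoder next uses the map $f:\mathcal U\to\mathcal X$ and the output is $y$, the weights become $w^{f,y}_u=w_uW(y|f(u))$. Write
$$|w|=\sum_uw_u,\qquad \epsilon(w)=|w|-\max_uw_u,\qquad \|w\|_\alpha=\Big(\sum_uw_u^\alpha\Big)^{1/\alpha}.$$
Thus $\|P\|_\alpha=e^{\rho H_\alpha(P)}$.

Let $Q$ be the image under $f$ of the escort distribution, which is proportional to $w^\alpha$. Then
$$\sum_y\|w^{f,y}\|_\alpha=\|w\|_\alpha\sum_y\Big(\sum_xQ(x)W(y|x)^\alpha\Big)^{1/\alpha}\ge e^{-E_0(\rho)}\|w\|_\alpha. \tag{1}$$
This is the one-step form of an inequality in [5].

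The posterior error probability at time $t$ is $\pi_t=\epsilon(w)/|w|$. Define
$$J_s(w)=|w|^{1-s}\epsilon(w)^s,$$
with $0^0=0$ here and in $\pi_t^s$. Then $\mathbb E[\pi_n^s]$ is the sum of $J_s(w)$ over all output sequences of length $n$. For $s=0$ it is the probability that two or more messages are still possible.

### A. An Upper Bound

**Proposition 1.** *Let $\rho>0$, $0\le s\le s_0$ and $\theta<\min\{E_0(\rho),\underline\mu(s)\}$. There is a constant $A=A(W,\rho,s,\theta)$ such that every source $P$ on a finite set has an encoder with*
$$\mathbb E[\pi_n^s]\le A\,e^{\rho H_\alpha(P)-\theta n}\qquad\text{for all }n\ge0 .$$

*Proof.* We construct a function $V$ such that
$$J_s(w)\le V(w)\le A\|w\|_\alpha,\qquad \min_f\sum_yV(w^{f,y})\le e^{-\theta}V(w). \tag{2}$$
The encoder that always uses a minimizing $f$ then has the stated property.

*Step 1: constants.* Let $Q^*$ attain $E_0(\rho)$. Choose $\delta\in(0,1)$ with
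$$\sum_y\Big(\sum_x(Q^*(x)+\delta)W(y|x)^\alpha\Big)^{1/\alpha}\le e^{-\theta}. \tag{3}$$
For letters $x,x'$ and $\sigma\in[0,1/2]$, let
$$m_K(y)=\big((1-\sigma)W(y|x)^{1/K}+\sigma W(y|x')^{1/K}\big)^K .$$
Choose $K\ge1/\alpha$ so large that
$$\min_{x,x'}\sum_{y:\,W(y|x')>0}m_K(y)\le e^{-\theta}\qquad\text{for }\sigma\in[s,s_0], \tag{4}$$
$$\min_{x,x'}\sum_ym_K(y)\le e^{-\theta}\qquad\text{for }\sigma\in[s_0,1/2]. \tag{5}$$
This is possible. As $K\to\infty$, each sum decreases to the corresponding sum in the definition of $\mu(\sigma)$. The limit is continuous in $\sigma$, so the convergence is uniform by Dini's theorem. Finally, choose $A\ge1$ with
$$A^{-1/K}+(1-\delta)^{1/(\alpha K)}\le1. \tag{6}$$

*Step 2: the potential.* For $S\subseteq\mathcal U$, call $B=\mathcal U\setminus S$ the *pool*. Define a vector $z$ indexed by $S\cup\{*\}$ by
$$z_u=w_u\quad(u\in S),\qquad z_*=A\|w_B\|_\alpha .$$
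Let $N_S$ be the set of distributions $\nu$ on $S\cup\{*\}$ with $\nu_u\le1-s$ for every $u\in S$. The coordinate $\nu_*$ is unconstrained. Put
$$\Psi_S(w)=\max_{\nu\in N_S}\ \prod_{i:\,\nu_i>0}\big(z_i/\nu_i^K\big)^{\nu_i}.$$
Set $V(w)=\min_S\Psi_S(w)$ if $\epsilon(w)>0$, and $V(w)=0$ otherwise. In the latter case (2) is trivial, so assume $\epsilon(w)>0$.

Taking $S=\emptyset$ gives $V(w)\le A\|w\|_\alpha$.

For the lower bound, let $q$ be a distribution on the support of $w$ with all entries at most $1-s$. Merging its pool entries gives an element of $N_S$. Since $K\ge1$ and $z_*\ge|w_B|$, the log-sum inequality gives
$$\Psi_S(w)\ge\prod_{u:\,q_u>0}(w_u/q_u)^{q_u}.$$
If $\max_u w_u\le(1-s)|w|$, take $q=w/|w|$. The product is then $|w|\ge J_s(w)$. Otherwise, give mass $1-s$ to the heaviest message and spread mass $s$ over the others in proportion to their weights. The product is
$$\Big(\frac{\max_uw_u}{1-s}\Big)^{1-s}\Big(\frac{\epsilon(w)}s\Big)^s\ge J_s(w).$$

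*Step 3: an optimal pool has no large atom.* From now on, let $S$ be a minimizer of $\Psi_S(w)$ of largest cardinality. We claim that
$$w_u^\alpha\le\delta\sum_{v\in B}w_v^\alpha\qquad\text{for all }u\in B. \tag{7}$$
Suppose $u$ violates (7), and move it to $S$. By (6), the new pool coordinate $z_*'$ satisfies
$$w_u^{1/K}+(z_*')^{1/K}\le z_*^{1/K}\big(A^{-1/K}+(1-\delta)^{1/(\alpha K)}\big)\le z_*^{1/K}.$$
Merging the coordinates $u$ and $*$ maps $N_{S\cup\{u\}}$ into $N_S$. By the log-sum inequality and the last display, this merging does not decrease the product defining $\Psi$. Hence $\Psi_{S\cup\{u\}}(w)\le\Psi_S(w)$, contrary to the choice of $S$.

*Step 4: the effect of one output.* Let $\nu$ attain $\Psi_S(w)$. Suppose that passing from $w$ to $w'$ multiplies each $z_i$ by $g_i\ge0$. We show that
$$V(w')\le\Psi_S(w')\le V(w)\Big(\sum_i\nu_ig_i^{1/K}\Big)^K. \tag{8}$$
For distributions $\nu'$ on the support of $z$, let
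$$\phi(\nu')=\sum_i\nu_i'\ln z_i+KH(\nu').$$
Up to a constant, $\phi(\nu')=-KD(\nu'\|\zeta)$ with $\zeta\propto z^{1/K}$. So $\nu$ is the I-projection of $\zeta$ on the convex set $N_S$. The Pythagorean inequality [19] states that $D(\nu'\|\zeta)\ge D(\nu'\|\nu)+D(\nu\|\zeta)$ for $\nu'\in N_S$. Therefore
$$\phi(\nu')+\sum_i\nu_i'\ln g_i\le\phi(\nu)+K\sum_i\nu_i'\ln\frac{\nu_ig_i^{1/K}}{\nu_i'}\le\phi(\nu)+K\ln\sum_i\nu_ig_i^{1/K}.$$
Maximizing over $\nu'$ proves (8).

*Step 5: the choice of $f$.* There are three cases.

(i) *Some $u\in S$ has $\nu_u>1-s_0$.* Then $\sigma=1-\nu_u\in[s,s_0]$. Take the pair from (4), give $x$ to $u$, and give $x'$ to every other message. If $W(y|x')=0$, at most one message survives and $V(w^{f,y})=0$. For the other outputs, (8) gives $V(w^{f,y})\le m_K(y)V(w)$.

(ii) *Every coordinate of $\nu$ is at most $1-s_0$.* Some set of coordinates has mass in $[s_0,1-s_0]$. Indeed, either a single coordinate does, or all are below $s_0$ and we can add them until their mass first reaches $s_0$. This mass is below $2s_0\le1-s_0$.

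Complementing if necessary, we get a set of mass $\sigma\in[s_0,1/2]$. Using the pair from (5), give $x'$ to this set and $x$ to the rest, with the whole pool sending one letter. Again (8) gives $V(w^{f,y})\le m_K(y)V(w)$.

(iii) *$\nu_*>1-s_0$.* Put $\sigma=1-\nu_*$, and let $x^*$ maximize $Q^*$. Then $Q^*(x^*)\ge1/|\mathcal X|>\sigma$. So there is a distribution $Q'$ with
$$Q^*=\sigma\mathbf 1_{x^*}+(1-\sigma)Q'.$$
Give $x^*$ to all of $S$.

Measure the pool by its escort distribution. Assign its messages of positive weight one at a time, each to a letter $x$ whose mass is still below $Q'(x)$. By (7), the resulting masses satisfy $Q''(x)\le Q'(x)+\delta$. Output $y$ multiplies $z_*$ by $\big(\sum_xQ''(x)W(y|x)^\alpha\big)^{1/\alpha}$. Since $1/K\le\alpha$, the power-mean inequality gives
$$\Big(\sum_i\nu_ig_i^{1/K}\Big)^K\le\Big(\sum_i\nu_ig_i^\alpha\Big)^{1/\alpha}\le\Big(\sum_x(Q^*(x)+\delta)W(y|x)^\alpha\Big)^{1/\alpha}.$$

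In the three cases, sum over $y$ and use (4), (5) and (3), respectively. This proves (2). ∎

### B. A Lower Bound

A *loss* is a nonnegative symmetric function $J$ of finite weight vectors that ignores zero entries, is nondecreasing in each entry, is homogeneous of degree one, and is superadditive under concatenation. Both $J_s$ and $\min\{|w|,e^\Lambda\epsilon(w)\}$ are losses. Define
$$L_0=J,\qquad L_{\tau+1}(w)=\min_f\sum_yL_\tau(w^{f,y}).$$
By induction each $L_\tau$ is a loss. Also, $L_n(P)$ is the least total loss of any length-$n$ encoder. Write $1_j$ for the vector of $j$ ones.

We need two tools. The first extracts a set of equally weighted messages, using the harmonic-sum estimate that underlies Arıkan's inequality.

**Lemma 1.** *Run any encoder for $m$ steps from the weights $1_j$. Let $w_{(1)}\ge w_{(2)}\ge\cdots$ be the weights after $y^m$, and let $i_0=j|\mathcal Y|^{-m}/2$. For $\rho\ge0$,*
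$$\sum_{y^m}\max_{i>i_0}\,i^{1+\rho}w_{(i)}\ \ge\ \Big(\frac j{2+2\ln j}\Big)^{1+\rho}e^{-mE_0(\rho)}.$$

*Proof.* By (1), the function $y^m\mapsto\sum_iw_{(i)}^\alpha$ has $\ell_{1+\rho}$-norm at least $je^{-\alpha mE_0(\rho)}$. All weights are at most one, so the part with $i\le i_0$ has norm at most
$$|\mathcal Y|^{\alpha m}i_0=\tfrac j2|\mathcal Y|^{-\alpha\rho m}\le\tfrac j2e^{-\alpha mE_0(\rho)}.$$
The remaining part is pointwise at most $(1+\ln j)\max_{i>i_0}iw_{(i)}^\alpha$. The triangle inequality finishes the proof. ∎

The second tool is a smoothed minimum. For a compact convex set $\mathcal C$ in Euclidean space and $K>0$, let
$$h(z)=\min_{c\in\mathcal C}\big(\langle c,z\rangle+K\|c\|_2^2\big).$$
If $c$ is the minimizer at $z$, the objective at any $c'\in\mathcal C$ exceeds $h(z)$ by at least $K\|c'-c\|_2^2$. Completing the square gives
$$h(z+g)\ge h(z)+\langle c,g\rangle-\frac{\|g\|_2^2}{4K}. \tag{9}$$

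The next result converts a bound for three messages into a bound at positive rate.

**Proposition 2.** *Let $\varphi\ge0$ be convex and continuous on a bounded interval $[0,\theta_1]$, with $\varphi(0)=0$. Put*
$$\Gamma(\tau)=\max_{0\le\theta\le\theta_1}[\theta\tau-n\varphi(\theta)].$$
*Suppose that a loss, which may depend on $n$, satisfies $L_\tau(1_3)\ge e^{-\Gamma(\tau)-o(n)}$ uniformly in $0\le\tau\le n$. Then for $R>0$ and $M=\lceil e^{nR}\rceil$,*
$$L_n(1_M/M)\ge e^{-nF-o(n)},$$
*where*
$$F=\sup\big\{\theta-\varphi(\theta)-\rho R:\ \rho\ge0,\ 0\le\theta\le\min\{\theta_1,E_0(\rho)\}\big\}.$$

*Proof.* Note that $0\le F\le\theta_1$. The function $r(\theta)=(\theta-\varphi(\theta)-F)/R$ is concave. Let $\mathcal C$ be the convex hull of its graph. Every $(\theta,r)\in\mathcal C$ has $r\le r(\theta)$, and therefore
$$E_0(r^+)\le\theta,\qquad\text{where } r^+=\max\{r,0\}. \tag{10}$$
Otherwise some $\rho\in[0,r)$ would have $E_0(\rho)\ge\theta$ and $\theta-\varphi(\theta)-\rho R>F$.

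Take $m=\lfloor\sqrt n\rfloor$, and define $h$ from $\mathcal C$ with $K=n^{3/4}$. For $0\le t\le n$ and $3\le j\le M$, let
$$\Delta(t,j)=\ln\frac{L_{n-t}(1_j)}j-h\Big(t,\ln\frac jM\Big).$$
Call $(t,j)$ *terminal* if $j<4|\mathcal Y|^m$ or $n-t<m$.

*Terminal pairs.* Superadditivity gives $L_\tau(1_j)\ge\lfloor j/3\rfloor L_\tau(1_3)$. So the first term of $\Delta$ is at least $-\Gamma(n-t)-o(n)$.

If $j<4|\mathcal Y|^m$, then $\ln(j/M)=-nR+O(m)$. Hence
$$h\Big(t,\ln\frac jM\Big)\le\min_\theta[\theta t-nR\,r(\theta)]+o(n)=nF-\Gamma(n-t)+o(n).$$
If $n-t<m$, then $\Gamma(n-t)=o(n)$, and the point $(0,-F/R)\in\mathcal C$ gives $h\le nF+o(n)$. In both cases $\Delta(t,j)\ge-nF-o(n)$, uniformly.

*Other pairs.* Let $(\theta,r)$ be the minimizer for $h(t,\ln(j/M))$. Follow an optimal encoder for $m$ steps. For each $y^m$, let $i=i(y^m)$ attain the maximum in Lemma 1 with $\rho=r^+$. Then $3\le i\le j$ and $|\ln(i/j)|=O(m)$.

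By monotonicity and homogeneity,
$$L_{n-t}(1_j)\ge\sum_{y^m}w_{(i)}L_{n-t-m}(1_i).$$
Let $\Delta'=\min_{3\le k\le M}\Delta(t+m,k)$. Applying (9) with $g=(m,\ln(i/j))$, we obtain
$$e^{\Delta(t,j)}\ge e^{\Delta'+\theta m-O(m^2/K)}\sum_{y^m}w_{(i)}\Big(\frac ij\Big)^{1+r}.$$
Replacing $r$ by $r^+$ cannot increase the sum. Lemma 1 and (10) now give
$$\Delta(t,j)\ge\Delta'-O(\ln n+m^2/K).$$

Starting from $(0,M)$, a terminal pair is reached in at most $n/m$ such steps. Their total loss is $O(n^{3/4})$. Thus $\Delta(0,M)\ge-nF-o(n)$. Since $h(0,0)\ge0$, the result follows. ∎

## III. Zero-Error Problems

Both problems in this section use a two-message estimate, of the kind also used in [8]. For $a,b>0$ and $s\le\sigma\le1/2$, we have $J_s(a,b)\ge a^{1-\sigma}b^\sigma$. Sum over the output sequences that keep both weights positive, and apply the definition of $\mu(\sigma)$ at each step. For the loss $J_s$ this gives
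$$L_\tau(a,b)\ge\min\{a,b\}\,e^{-\tau\underline\mu(s)}. \tag{11}$$

### A. Campbell's Coding Problem

Let $P$ be positive on $\mathcal U$, with $|\mathcal U|\ge2$. Given an encoder, let $T$ be the first time at which only one message has positive weight. No zero-error decoder can stop earlier.

**Theorem 1.** *For every channel with $C>0$ and every $\rho>0$, the following hold.*

*(a) For every encoder, the numbers $\psi(u)=\mathbb E[e^{E_0(\rho)T}\mid U=u]^{1/\rho}$ satisfy*
$$\sum_u\psi(u)^{-1}\le1 .$$
*Consequently, $\mathbb E[e^{E_0(\rho)T}]\ge e^{\rho H_\alpha(P)}$.*

*(b) If $0<\theta<\min\{E_0(\rho),\theta^*\}$, some encoder has $\mathbb E[e^{\theta T}]\le A'e^{\rho H_\alpha(P)}$. The constant $A'$ does not depend on $P$ or $\mathcal U$.*

*(c) If $\theta>0$ and $\theta\ge\theta^*$, every encoder has $\mathbb E[e^{\theta T}]=\infty$.*

*In particular, let $0<\theta<\theta^*$ and let $\rho$ solve $E_0(\rho)=\theta$. For blocks of $k$ independent symbols with law $P$,*
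$$\lim_{k\to\infty}\frac1{k\theta}\ln\inf\mathbb E[e^{\theta T}]=\frac{H_\alpha(P)}{E_0(\rho)/\rho},$$
*where the infimum is over encoders.*

*Proof.* *Part (a).* Put $\theta=E_0(\rho)$. Start from any weights $w$ supported where $\psi$ is finite. Apply (1) at every output history of length below $n$ that has not stopped. At a stopped history, $\|\cdot\|_\alpha$ equals the total weight. At any other history, it is at most $|\mathcal U|^\rho$ times the total weight. Hence
$$\|w\|_\alpha\le\sum_uw_u\psi(u)^\rho+|\mathcal U|^\rho e^{\theta n}\sum_uw_u\Pr\{T>n\mid U=u\}.$$
The last term tends to zero. Taking $w_u=\psi(u)^{-(1+\rho)}$ gives
$$\Big(\sum_u\psi(u)^{-1}\Big)^{1+\rho}\le\sum_u\psi(u)^{-1},$$
which is the Kraft inequality. If $\psi$ is finite everywhere, taking $w=P$ gives the moment bound, as does [1, Prop. 1]. Otherwise that bound is trivial.

*Part (b).* Choose $\theta'$ strictly between $\theta$ and $\min\{E_0(\rho),\theta^*\}$. Proposition 1 with $s=0$ gives $\Pr\{T>n\}\le Ae^{\rho H_\alpha(P)-\theta'n}$ for all $n$. Now use
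$$\mathbb E[e^{\theta T}]\le1+\sum_{n\ge0}e^{\theta(n+1)}\Pr\{T>n\}.$$

*Part (c).* By (11), $\Pr\{T>n\}\ge e^{-n\theta^*}\min_uP(u)$ for all $n$.

For the last assertion, take $Q$ uniform on a pair attaining $\mu(1/2)$. This shows that $\lim_{\rho\to\infty}E_0(\rho)\ge\mu(1/2)\ge\theta^*$, so the required $\rho$ exists. Apply (a) at $\rho$ and (b) at $\rho'>\rho$, and let $\rho'\downarrow\rho$. ∎

For a noiseless binary channel, $\theta^*=\infty$ and $E_0(\rho)=\rho\ln2$. The limit is then Campbell's theorem.

### B. Error-Free Block Coding Problem

An error-free decoder must erase unless only one message is possible. Its least erasure probability is therefore $\mathbb E[\pi_n^0]$. We determine the exponent of this quantity and of all small moments of $\pi_n$.

**Theorem 2.** *Suppose that the zero-error capacity of $W$ is zero. Let $R>0$ and $0\le s\le s_0$. For $\lceil e^{nR}\rceil$ equiprobable messages,*
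$$\lim_{n\to\infty}-\frac1n\ln\min\mathbb E[\pi_n^s]=\sup_{\rho\ge0}\big[\min\{E_0(\rho),\underline\mu(s)\}-\rho R\big],$$
*where the minimum is over feedback encoders. The case $s=0$ is the erasure exponent of error-free feedback codes.*

*Proof.* Proposition 1 attains every term with $\rho>0$, and the term $\rho=0$ is zero. By (11), the loss $J_s$ satisfies the hypothesis of Proposition 2 with $\varphi=0$ and $\theta_1=\underline\mu(s)$. This gives the converse. ∎

**Remark.** Suppose that $E_0$ is concave and reaches $\theta^*$. The erasure exponent is then the sphere-packing curve, continued at low rates by its tangent through $(0,\theta^*)$. For the Z-channel with crossover probability $p$, one has $\mu(s)=(1-s)\ln(1/p)$ on $[0,1/2]$, so $\theta^*=\frac12\ln(1/p)$.

## IV. Errors-and-Erasures Problem

In this section the zero-error capacity is zero, and the decoder may err. For a length-$n$ feedback code with $\lceil e^{nR}\rceil$ equiprobable messages, let $P_{\rm x}$ be the erasure probability and $P_{\rm e}$ the undetected error probability. For $\lambda\ge0$, define
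$$F_n(R,\lambda)=-\frac1n\ln\min\big(P_{\rm x}+e^{n\lambda}P_{\rm e}\big).$$
If $F_n$ converges, its limit is the largest $E$ such that erasure exponent $E$ and error exponent $E+\lambda$ are simultaneously attainable. Varying $\lambda$ thus traces the trade-off. The case $\lambda=0$ is the ordinary reliability function.

Define
$$F^*(R,\lambda)=\sup_{\rho\ge0,\ 0\le s\le s_0}\big[\min\{E_0(\rho),\underline\mu(s)\}-\rho R-s\lambda\big].$$
A binary-input channel is *symmetric* if a permutation of the outputs exchanges its two rows. In that case $\mu$ is concave and symmetric about $1/2$. So $\underline\mu=\mu$ on $[0,1/2]$, and $s_0=1/3$.

**Theorem 3.** *Let $R>0$ and $\lambda\ge0$.*

*(a) Always $\liminf_nF_n(R,\lambda)\ge F^*(R,\lambda)$.*

*(b) For a binary-input symmetric channel,*
$$\lim_{n\to\infty}F_n(R,\lambda)=\sup_{\rho\ge0,\ 0\le s\le1/3}\big[\min\{E_0(\rho),\mu(s)\}-\rho R-s\lambda\big].$$

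*(c) Suppose all entries of $W$ are positive, and let $D=\max_{x,x'}D(W(\cdot|x)\|W(\cdot|x'))$. There are constants $0<C_1\le C$ and $0<D_1<D$, depending only on $W$, such that $F_n(R,\lambda)\to F^*(R,\lambda)$ whenever $R/C_1+\lambda/D_1\ge1$.*

In (c), $E_0(\rho)\le\rho C$ and $\mu(s)\le sD$, with equality to first order at zero. Hence $F^*>0$ exactly below Burnashev's line $R/C+\lambda/D=1$. At each rate $0<R<C$, part (c) therefore covers an interval of $\lambda$ on which the erasure exponent is positive.

Put $\Lambda=n\lambda$. After each output sequence, the best decoder pays
$$J(w)=\min\{|w|,e^\Lambda\epsilon(w)\}.$$
This is the loss used in the rest of the section. Let $\beta$ be the largest value of $|\ln(W(y|x)/W(y|x'))|$ over pairs of positive entries.

The first lemma says that feedback does not improve the exponents of a two-message test. This is known [8], [16]. We prove the uniform version that we need.

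**Lemma 2.** *For $a,b>0$ and $\tau\ge0$,*
$$L_\tau(a,b)\ge e^{-(1+\beta^2)\sqrt\tau}\min_{0\le s\le1}a^{1-s}(e^\Lambda b)^se^{-\tau\mu(s)}.$$

*Proof.* We have $J(a,b)\ge\min\{a,e^\Lambda b\}$, which settles $\tau=0$. For $\tau\ge1$, put $\gamma=\tau^{-1}\ln(e^\Lambda b/a)$. Consider only outputs that keep both weights $a_t,b_t$ positive.

If $\gamma\ge\beta$, the final minimum is always $a_\tau$, and its sum is at least $ae^{-\tau\mu(0)}$. If $\gamma\le-\beta$, the sum is likewise at least $e^\Lambda be^{-\tau\mu(1)}$.

Otherwise, let
$$G=\max_s[\mu(s)-s\gamma],\qquad z_t=\gamma t+\ln\frac{b_t/b}{a_t/a}.$$
Use (9) with $\mathcal C=[0,1]$ and $K=\sqrt\tau$, and let $s$ be the minimizer at $z_t$. The increments of $z_t$ are at most $2\beta$ in absolute value, so
$$\sum_ya_{t+1}e^{h(z_{t+1})}\ge a_te^{h(z_t)+s\gamma-\mu(s)-\beta^2/K}\ge a_te^{h(z_t)-G-\beta^2/K}.$$
Now $h(z_0)=0$, $h(z)\le\min\{0,z\}+K$, and $z_\tau=\ln(e^\Lambda b_\tau/a_\tau)$. Thus the final minima sum to at least $ae^{-\tau G-(1+\beta^2)\sqrt\tau}$, which is the claim. ∎

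The second lemma extends Berlekamp's three-message bound [10] to erasures.

**Lemma 3.** *For a binary-input symmetric channel, uniformly in $\Lambda\ge0$,*
$$\ln L_\tau(1_3)\ge-\max_{0\le s\le1/3}[\tau\mu(s)-s\Lambda]-O(1+\sqrt\tau).$$

*Proof.* Let $d=\mu'(1/3)=-\mu'(2/3)\ge0$. If $\Lambda\ge\tau d$, the maximum of $\tau\mu(s)-s\Lambda$ over $[0,1]$ is attained in $[0,1/3]$, and Lemma 2 suffices.

Suppose $\Lambda<\tau d$. Follow an optimal encoder along the outputs common to both letters. Let $w_1\ge w_2\ge w_3$ be the current weights, let $\ell=\ln(w_1/w_2)$, and let $\tau'$ be the remaining time. Stop when $|\Lambda-\ell|\ge\tau'd$ first holds. This happens after at least one step, and at the latest when $\tau'=0$.

Each step changes $\ell$ by at most $\beta$. Hence at the stopping time
$$\Lambda-\ell=\pm\tau'd+O(1).$$
The minimum of the convex function $s(\Lambda-\ell)-\tau'\mu(s)$ is then within $O(1)$ of its value at $s=1/3$ or $s=2/3$, according to the sign. For either value,
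$$\mu(s)=\mu(1/3),\qquad e^{s\Lambda}\ge e^{\Lambda/3},\qquad w_1^{1-s}w_2^s\ge(w_1w_2w_3)^{1/3}.$$
Lemma 2 therefore gives, at every stopping history,
$$L_{\tau'}(w)\ge(w_1w_2w_3)^{1/3}\,e^{\Lambda/3-\tau'\mu(1/3)-O(1+\sqrt\tau)}. \tag{12}$$

For any three letters $x_1,x_2,x_3$, the sum of $\prod_iW(y|x_i)^{1/3}$ over the common outputs equals $e^{-\mu(k/3)}$ for some $k\in\{0,1,2,3\}$. This is at least $e^{-\mu(1/3)}$. So (12) propagates backward to the initial weights $1_3$, which proves the lemma. ∎

*Proof of Theorem 3.* *Part (a).* We have $J(w)\le e^{s\Lambda}J_s(w)$. Apply Proposition 1.

*Part (b).* For $0\le\theta\le\theta_1=\mu(1/3)$, let $s(\theta)=\min\{s:\mu(s)\ge\theta\}$. This function is convex and continuous, and $s(0)=0$. By Lemma 3, Proposition 2 applies with $\varphi(\theta)=\lambda s(\theta)$. Each term in its supremum is at most the term of $F^*$ with the same $\rho$ and with $s=s(\theta)$. Together with (a), this proves (b).

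*Part (c).* Let $\bar\mu$ be the least concave majorant of $\mu$ on $[0,1]$. Repeat the argument of (b) with $\bar\mu$, with $\theta_1=\max\bar\mu$, and with Lemma 2 in place of Lemma 3. This gives
$$\limsup_nF_n(R,\lambda)\le\sup_{\rho\ge0,\ 0\le s\le1}\big[\min\{E_0(\rho),\bar\mu(s)\}-\rho R-s\lambda\big]. \tag{13}$$

We next show that $\bar\mu=\underline\mu$ near zero. The function $\mu$ is the maximum of finitely many analytic, strictly concave functions vanishing at $0$ and $1$, one for each ordered pair of distinct rows. One of them equals $\mu$ on an interval $[0,\eta]$ and has slope $D$ at zero.

For $\sigma\ge\eta$ we have $\mu(\sigma)\le\sigma\mu(\eta)/\eta$, and $\mu(\eta)/\eta<D$. Hence the tangent to $\mu$ at any sufficiently small $s$ lies above $\mu$ on all of $[0,1]$. This gives $\bar\mu(s)=\mu(s)$. Also, $\mu$ increases near zero and is positive on $(0,1/2]$, so $\underline\mu(s)=\mu(s)$ for small $s$.

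Fix $s_1\in(0,s_0]$ so small that $\bar\mu=\underline\mu$ on $[0,s_1]$ and $\mu(s_1)=E_0(\rho_1)$ for some $\rho_1>0$. Put
$$C_1=E_0(\rho_1)/\rho_1\le C,\qquad D_1=\mu(s_1)/s_1<D.$$
Consider a term of (13), and let $\theta=\min\{E_0(\rho),\bar\mu(s)\}$.

If $\theta\le\mu(s_1)$, replacing $s$ by $\min\{s,s_1\}$ does not decrease the term, and turns it into a term of $F^*$.

If $\theta>\mu(s_1)$, then $\rho>\rho_1$ and $s>s_1$. It follows that $\theta\le\rho C_1$ and $\theta\le sD_1$. The term is then at most
$$\theta\,(1-R/C_1-\lambda/D_1)\le0\le F^*.$$
Thus the right side of (13) is at most $F^*$, and (a) completes the proof. ∎

## V. Summary and Concluding Remarks

The Kraft-type structure identified in [1] survives a noisy channel with feedback. The exponential moments of the zero-error decoding time satisfy a Kraft inequality, and the resulting Rényi bound is asymptotically attainable for memoryless sources. Noise adds one obstruction: the threshold $\theta^*$, which is already visible with two messages.

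The same two propositions determine the erasure exponent of error-free feedback codes for every channel with vanishing zero-error capacity. They also give the whole error–erasure trade-off for binary-input symmetric channels.

Three questions are not settled here.

(a) *General channels.* Outside the cases of Theorem 3(b) and (c), we have shown only that $F^*$ is attainable, and we do not claim that it is optimal.

(b) *Redundancy.* Theorem 1(b) requires $\theta<E_0(\rho)$. We do not know whether the factor $A'$ can remain bounded at equality.

(c) *Complexity.* The encoder of Proposition 1 tracks the weight of every message. Attaining these exponents efficiently would need further ideas.
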